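\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bz}{\mathbf z}
\newcommand{\bE}{\mathbf E}
\newcommand{\cF}{\mathcal F}
\newcommand{\dg}{\mathrm d}
\newcommand{\bm}{\bar m}

\title{Optimal potential functions for the interacting particle system method with finitely many particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interacting particle system (IPS) method estimates an expectation, typically the probability of a rare event, without changing the dynamics of the underlying Markov chain. Chraibi, Dutfoy, Galtier and Garnier found the potential functions that minimize its variance in the limit of infinitely many particles. We solve the problem exactly for every number $N\ge2$ of particles and every horizon $n$, with no assumption on the chain. The optimal potentials are given by an explicit backward recursion. They are essentially unique, and they remain optimal when the selection probabilities may depend on the whole history of the population. The solution extends to arbitrary prescribed interaction networks. We also consider any unbiased algorithm that runs forward in time and calls the simulator $m$ times per step. For nonnegative targets, the optimal IPS matches its second moment, within any fixed factor larger than one, with $m+O(n\sqrt m)$ particles. This order is sharp for $m\ge n/2$. The asymptotically optimal potentials have no such property: for every $N\ge2$ their variance can be arbitrarily large on a chain with four states and twelve steps for which the minimal variance is at most $13/N$.
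\end{abstract}

\noindent\textbf{Keywords.} Rare event simulation; interacting particle system; auxiliary particle filter; non-asymptotic variance; dynamic programming.

\noindent\textbf{MSC 2020.} 65C05, 65C35, 60J22.

\section{Introduction}

Plain Monte Carlo simulation is of little use for a rare event, and importance sampling requires a change of the dynamics that many simulators do not allow. The interacting particle system (IPS) method \cite{DM04,DMG05} avoids both difficulties. It runs $N$ copies of the system with the original dynamics and, between two steps, resamples them according to potential functions chosen by the user. Its estimator is unbiased for all positive potentials, but its variance depends strongly on them.

Let $(Z_k)_{0\le k\le n}$, $n\ge1$, be a Markov chain on arbitrary measurable spaces. The trajectory $\bZ_k=(Z_0,\dots,Z_k)$ takes values in a space $\bE_k$ and has law $\nu_k$. Let $M_k$ be the kernel that extends a trajectory from $\bE_{k-1}$ to $\bE_k$. We let $\bE_{-1}$ be a single point and $M_0=\nu_0$, so that functions with index $-1$ are constants. We write $P_{k,l}=M_{k+1}\cdots M_l$, with $P_{k,k}$ the identity. Given a bounded measurable function $h:\bE_n\to\R$ with $\nu_n(|h|)>0$, we want to estimate $p_h=\E[h(\bZ_n)]$. Set
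\[
h_k=P_{k,n}h,\qquad g_k=M_{k+1}(h_{k+1}^2).
\]
The main theorem of Chraibi, Dutfoy, Galtier and Garnier \cite{CDGG} identifies the potentials that minimize the variance in the central limit theorem $N\to\infty$, and the value of the minimum:
\begin{equation}\label{eq:source}
G_k^*(\bz_k)=\sqrt{\frac{g_k(\bz_k)}{g_{k-1}(\bz_{k-1})}},\qquad
\sigma_*^2=\sum_{k=0}^n\Big\{\nu_{k-1}\big(\sqrt{g_{k-1}}\big)^2-p_h^2\Big\}.
\end{equation}
Here and below $\bz_{k-1}$ is $\bz_k$ without its last coordinate, and a potential defined by a ratio is zero where the denominator vanishes. When $G^*$ has zeros, the result of \cite{CDGG} is understood as an infimum over positive potentials.

The actual variance is a polynomial of degree up to $n+1$ in $1/N$, as shown by C\'erou, Del Moral and Guyader \cite{CDG11}, and \eqref{eq:source} optimizes only its first coefficient. For finite $N$ the closest result that we know is due to Gerber, Chopin and Whiteley \cite{GCW19}. They optimize the last selection step of an auxiliary particle filter \cite{PS99}, the earlier steps being fixed. Douc, Moulines and Olsson \cite{DMO09} had obtained the asymptotic one-step optimum, and related one-step rules appear in \cite{LCL13,Ar18}. Webber \cite{We19} optimizes the resampling scheme at a given step for given potentials. Webber, Aristoff and Simpson \cite{WAS20} prove a lower bound of order $1/N$ for time averages in weighted ensemble sampling, which is approached as $N\to\infty$. Exact finite-$N$ optimality is known for twisted and controlled particle filters \cite{WL14,GJL17,HBDD20}, but these methods change the dynamics.

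In this paper we minimize the actual variance, over all the steps jointly. We obtain three results.
\begin{enumerate}
\item For every $N\ge2$ we give the optimal potentials and the minimal variance (Theorem \ref{thm:main}). They converge to \eqref{eq:source} as $N\to\infty$. No adaptive choice of the selection probabilities does better. The same problem is solved for every prescribed pattern of interaction between the particles (Theorem \ref{thm:network}).
\item For $h\ge0$, the optimal IPS is nearly optimal among all unbiased non-intrusive algorithms, uniformly over all models (Theorem \ref{thm:compare}). Against an algorithm that runs forward in time with $m$ simulations per step, $m+2n\sqrt m+2(n+1)/\theta$ particles give a second moment larger by a factor at most $1+\theta$.
\item The potentials $G^*$ can be worse than the optimal ones by an arbitrarily large factor, whatever $N$ (Section \ref{sec:ex1}).
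\end{enumerate}
The idea is to regard the selection as a control problem whose state is the weighted empirical measure. The value function turns out to be a quadratic form in this measure, to which each optimal selection adds one square.

Section \ref{sec:ips} describes the method, and Section \ref{sec:opt} determines the optimal potentials. Section \ref{sec:compare} contains the comparison with other algorithms. Two examples are worked out in Section \ref{sec:ex}, and Section \ref{sec:disc} concludes.

We write $\mu(f)=\int f\,d\mu$ and $(f\otimes f')(x,y)=f(x)f'(y)$. For a function $F$ of two variables, $F^{\dg}(x)=F(x,x)$, and $M^{\otimes2}F$ is obtained by applying the kernel $M$ to each variable. The Euclidean norm is denoted by $|\cdot|$. Throughout, $N\ge2$ and
\[
\rho=1-1/N .
\]

\section{The IPS method}\label{sec:ips}

\subsection{Selection rules and their estimators}

At time $k$ the algorithm holds particles $\bZ_k^i\in\bE_k$ with weights $w_k^i>0$, and we set $\mu_k=\sum_iw_k^i\delta_{\bZ_k^i}$. At time $-1$ there is one particle, of weight one. To go from $k$ to $k+1$, a probability vector $\pi_k=(\pi_k^i)_i$ is chosen. Then, independently for $j=1,\dots,N$,
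\begin{equation}\label{eq:step}
I^j\sim\pi_k,\qquad \bZ_{k+1}^j\sim M_{k+1}(\,\cdot\,|\bZ_k^{I^j}),\qquad
w_{k+1}^j=\frac{w_k^{I^j}}{N\pi_k^{I^j}} .
\end{equation}
In particular, the particles at time $0$ are independent, with law $\nu_0$ and weight $1/N$. The estimator is $\hat p_h=\mu_n(h)$.

Let $\cF_k$ be generated by the system up to time $k$ and by an independent random seed. A \emph{selection rule} is any choice of $\cF_k$-measurable vectors $\pi_k$. Let $B_k=\{P_{k,n}|h|>0\}$ be the set of trajectories that can still contribute to the estimator. For $k<n$,
\begin{equation}\label{eq:B}
\bz\in B_k\iff M_{k+1}(B_{k+1}|\bz)>0 .
\end{equation}
Thus $M_{k+1}$ maps functions vanishing outside $B_{k+1}$ to functions vanishing outside $B_k$. A rule is \emph{admissible} if, almost surely, $\pi_k^i>0$ whenever $\bZ_k^i\in B_k$.

The following computation is standard. Its second formula is the one-step form of the second moment identity of \cite{CDG11}. We write $\mu_k^+=\sum_{i:\pi_k^i>0}w_k^i\delta_{\bZ_k^i}$, so that admissibility means $\mu_k^+=\mu_k$ on $B_k$.

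\begin{lemma}\label{lem:moments}
For any rule, any $-1\le k<n$, and any bounded measurable $f$ and $F$,
\begin{align}
\E[\mu_{k+1}(f)\,|\,\cF_k]&=\mu_k^+(M_{k+1}f),\label{eq:first}\\
\E[\mu_{k+1}^{\otimes2}(F)\,|\,\cF_k]&=\rho\,(\mu_k^+)^{\otimes2}(M_{k+1}^{\otimes2}F)
+\frac1N\sum_{i:\pi_k^i>0}\frac{(w_k^i)^2}{\pi_k^i}\,M_{k+1}(F^{\dg})(\bZ_k^i).\label{eq:second}
\end{align}
An admissible rule gives an unbiased estimator. If $h\ge0$, the converse holds.
\end{lemma}

\begin{proof}
Given $\cF_k$, the pairs $(w_{k+1}^j,\bZ_{k+1}^j)$ are independent and identically distributed, and the weights take finitely many values. We have $\E[w_{k+1}^jf(\bZ_{k+1}^j)|\cF_k]=N^{-1}\mu_k^+(M_{k+1}f)$, which gives \eqref{eq:first}. The $N(N-1)$ off-diagonal terms of $\mu_{k+1}^{\otimes2}(F)$ give the first term of \eqref{eq:second}, and the $N$ diagonal terms give the second.

By \eqref{eq:first}, $\E[\mu_k(1)]\le1$. For an admissible rule, $\mu_k(h_k)$ is therefore a martingale going from $p_h$ to $\hat p_h$. If $h\ge0$, then $B_k=\{h_k>0\}$ and $p_h-\E[\hat p_h]=\sum_k\E[(\mu_k-\mu_k^+)(h_k)]$, which vanishes only for admissible rules.
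\end{proof}

\subsection{Rules defined by potential functions}

Measurable potentials $G_k:\bE_k\to[0,\infty)$, $0\le k<n$, define the rule $\pi_k^i\propto G_k(\bZ_k^i)$. We call them admissible if $G_k>0$ $\nu_k$-almost everywhere on $B_k$. By induction on $k$, the particles almost surely avoid any given $\nu_k$-null set, so the rule is then admissible. If all the $G_k(\bZ_k^i)$ vanish, the algorithm is usually stopped with output zero. For admissible potentials no particle is then in $B_k$, and by \eqref{eq:B} we get the same output if we continue with a uniform $\pi_k$. Up to that time, \eqref{eq:step} gives
\begin{equation}\label{eq:weights}
w_k^i=\frac1N\prod_{s=0}^{k-1}\frac{N^{-1}\sum_jG_s(\bZ_s^j)}{G_s(\bZ^i_{k,0:s})},
\end{equation}
where $\bZ^i_{k,0:s}$ is the ancestor of $\bZ_k^i$ at time $s$. Hence $\hat p_h$ is exactly the IPS estimator of \cite{DMG05,CDGG}.

\begin{lemma}\label{lem:ratio}
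For $-1\le k<n$, let $U_k\ge0$ be positive exactly on $B_k$. Then the potentials $G_k(\bz_k)=U_k(\bz_k)/U_{k-1}(\bz_{k-1})$ are admissible, and their rule satisfies, almost surely,
\[
\pi_k^i\,\mu_k(U_k)=w_k^iU_k(\bZ_k^i).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:B}, $\nu_k$-almost every trajectory of $B_k$ has all its ancestors in the sets $B_s$. This gives admissibility. If $\mu_k(U_k)=0$, both sides of the identity vanish. Otherwise the algorithm has not been stopped, and the product of potentials in \eqref{eq:weights} telescopes. Thus $w_k^iU_k(\bZ_k^i)$ is proportional to $G_k(\bZ_k^i)$.
\end{proof}

\section{The optimal potential functions}\label{sec:opt}

\subsection{Multinomial selection}

\begin{theorem}\label{thm:main}
Define $u_k:\bE_k\to[0,\infty)$ successively for $k=n-1,\dots,-1$ by
\begin{equation}\label{eq:u}
u_k^2=M_{k+1}\Big[\rho^{\,n-k-1}h_{k+1}^2+\frac1N\sum_{l=k+1}^{n-1}\rho^{\,l-k-1}\big(P_{k+1,l}u_l\big)^2\Big],
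\end{equation}
and let
\[
G_k^{(N)}(\bz_k)=\frac{u_k(\bz_k)}{u_{k-1}(\bz_{k-1})},\qquad 0\le k<n .
\]
\begin{enumerate}
\item[(i)] These potentials are admissible, and the variance of their estimator is
\begin{equation}\label{eq:VN}
V_N=\frac1N\sum_{k=0}^n\rho^k\Big\{\nu_{k-1}(u_{k-1})^2-p_h^2\Big\}.
\end{equation}
\item[(ii)] Every admissible selection rule has variance at least $V_N$. More precisely,
\begin{equation}\label{eq:excess}
\Var(\hat p_h)=V_N+\frac1N\sum_{k=0}^{n-1}\E[\Delta_k],\qquad
\Delta_k=\sum_{i:\pi_k^i>0}\frac{\big(w_k^iu_k(\bZ_k^i)-\pi_k^i\mu_k(u_k)\big)^2}{\pi_k^i}.
\end{equation}
\item[(iii)] Admissible potentials $G_k$ have variance $V_N$ if and only if there are constants $c_k>0$ such that $G_k=c_kG_k^{(N)}$ $\nu_k$-almost everywhere on $C_k=\{\bz_k:\bz_{k-1}\in B_{k-1}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The coefficients in the bracket of \eqref{eq:u} sum to one, so $u_k\le\|h\|_\infty$ by backward induction. We also have $\{u_k>0\}=B_k$. Indeed, suppose this holds for all larger indices. The bracket then vanishes outside $B_{k+1}$. It is positive on $B_{k+1}$, since it equals $h^2$ if $k=n-1$ and is at least $u_{k+1}^2/N$ otherwise. The claim follows from \eqref{eq:B}.

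For $-1\le k\le n$, define on $\bE_k\times\bE_k$
\begin{equation}\label{eq:K}
K_k=\rho^{\,n-k}\,h_k\otimes h_k+\frac1N\sum_{l=k}^{n-1}\rho^{\,l-k}\,P_{k,l}u_l\otimes P_{k,l}u_l .
\end{equation}
This function vanishes outside $B_k\times B_k$, and $\mu_k^{\otimes2}(K_k)$ is a sum of squares. By \eqref{eq:u} and \eqref{eq:K},
\begin{equation}\label{eq:Krec}
K_n=h\otimes h,\qquad u_k^2=M_{k+1}(K_{k+1}^{\dg}),\qquad
K_k=\rho\,M_{k+1}^{\otimes2}K_{k+1}+\frac1N\,u_k\otimes u_k .
\end{equation}

Consider an admissible rule. Since $u_k(\bZ_k^i)=0$ when $\pi_k^i=0$, expanding the squares in $\Delta_k$ gives
\begin{equation}\label{eq:square}
\sum_{i:\pi_k^i>0}\frac{\big(w_k^iu_k(\bZ_k^i)\big)^2}{\pi_k^i}=\mu_k(u_k)^2+\Delta_k .
\end{equation}
We apply \eqref{eq:second} to $F=K_{k+1}$ and use \eqref{eq:Krec} and \eqref{eq:square}:
\[
\E[\mu_{k+1}^{\otimes2}(K_{k+1})\,|\,\cF_k]
=\rho\,\mu_k^{\otimes2}(M_{k+1}^{\otimes2}K_{k+1})+\frac{\mu_k(u_k)^2+\Delta_k}N
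=\mu_k^{\otimes2}(K_k)+\frac{\Delta_k}N .
\]
All the terms are nonnegative, so we may take expectations in $[0,\infty]$ and iterate. As $\mu_n^{\otimes2}(K_n)=\hat p_h^2$ and $\Delta_{-1}=0$,
\[
\E[\hat p_h^2]=K_{-1}+\frac1N\sum_{k=0}^{n-1}\E[\Delta_k].
\]
Moreover $1-\rho^{n+1}=N^{-1}\sum_{k=0}^n\rho^k$, so that \eqref{eq:K} gives
\begin{equation}\label{eq:Kminus}
K_{-1}=p_h^2+V_N .
\end{equation}
The estimator being unbiased, this proves (ii). Lemma \ref{lem:ratio} with $U_k=u_k$ shows that $G^{(N)}$ is admissible and makes every $\Delta_k$ vanish. This proves (i).

The condition in (iii) is sufficient, because it gives the same selection probabilities as $G^{(N)}$ until the algorithm stops. Conversely, let $G$ be admissible with variance $V_N$. By (ii), almost surely,
\begin{equation}\label{eq:optrule}
\pi_k^i\,\mu_k(u_k)=w_k^iu_k(\bZ_k^i)\qquad\text{for all }k\text{ and }i.
\end{equation}
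On the event $\mu_k(u_k)>0$ we also have $\mu_{k-1}(u_{k-1})>0$ almost surely. Then \eqref{eq:step} and \eqref{eq:optrule} at time $k-1$ show that $w_k^iu_k(\bZ_k^i)$ is proportional to $G_k^{(N)}(\bZ_k^i)$. By \eqref{eq:optrule} at time $k$, the vectors $(G_k(\bZ_k^i))_i$ and $(G_k^{(N)}(\bZ_k^i))_i$ are collinear. On the event $\mu_k(u_k)=0$ the second vector is zero. Hence $\mu_k^{\otimes2}(F)=0$ almost surely for
\[
F(x,y)=\mathbf 1_{C_k}(x)\mathbf 1_{C_k}(y)\,\min\big\{1,\ |G_k(x)G_k^{(N)}(y)-G_k(y)G_k^{(N)}(x)|\big\}.
\]
For $s<k$ the function $P_{s,k}^{\otimes2}F$ vanishes outside $B_s\times B_s$. Keeping only the first term of \eqref{eq:second} at each step, we get
\[
0=\E[\mu_k^{\otimes2}(F)]\ge\rho^{k+1}\nu_k^{\otimes2}(F).
\]
Since $\nu_k(B_k\cap C_k)=\nu_k(B_k)>0$, Fubini's theorem provides $y\in B_k\cap C_k$ such that $G_k(y)>0$ and $F(\cdot,y)=0$ $\nu_k$-almost everywhere. We take $c_k=G_k(y)/G_k^{(N)}(y)$.
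\end{proof}

Formula \eqref{eq:u} gives $|u_k^2-g_k|\le(1-\rho^{n-k-1})\|h\|_\infty^2\le n\|h\|_\infty^2/N$. Therefore, as $N\to\infty$,
\[
NV_N\to\sigma_*^2,\qquad G_k^{(N)}\to G_k^*\quad\text{on }\{g_{k-1}>0\},
\]
and we recover \eqref{eq:source}. The identity $u_{n-1}^2=g_{n-1}$ is the last-step optimum of \cite{GCW19}. The correction first appears one step earlier:
\[
u_{n-2}^2=\Big(1-\frac1N\Big)g_{n-2}+\frac1N\,P_{n-2,n}(h^2).
\]
For an indicator $h$, the first term is an average of squared conditional probabilities, whereas the second is linear in them. The second term thus dominates where these probabilities are much smaller than $1/N$.

In practice $u_k$ is known only approximately. An error by a bounded factor can be compensated by the same factor in the number of particles.

\begin{corollary}\label{cor:robust}
Let $u_k$ be defined by \eqref{eq:u} for a given $N$, and let $u_k\le U_k\le\kappa u_k$. The IPS with potentials $U_k(\bz_k)/U_{k-1}(\bz_{k-1})$ and $N'\ge\kappa N$ particles satisfies
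\[
\E[\hat p_h^2]\le(1-1/N)^{-(n+1)}\,(p_h^2+V_N).
\]
\end{corollary}

\begin{proof}
By Lemma \ref{lem:ratio}, the left side of \eqref{eq:square} is at most $\kappa\mu_k(u_k)^2$. Formula \eqref{eq:second}, written for $N'$ particles, then gives
\[
\E[\mu_{k+1}^{\otimes2}(K_{k+1})\,|\,\cF_k]\le\mu_k^{\otimes2}(M_{k+1}^{\otimes2}K_{k+1})+\frac{\mu_k(u_k)^2}N\le\rho^{-1}\mu_k^{\otimes2}(K_k).
\]
It remains to iterate and use \eqref{eq:Kminus}.
\end{proof}

\subsection{Other patterns of interaction}

One often selects only at certain times, lets the population size vary, or restricts the selection to neighbouring particles. Following the idea of Whiteley, Lee and Heine \cite{WLH16}, we describe these variants by matrices. Fix population sizes $N_{-1}=1,N_0,\dots,N_n$. For $-1\le k<n$, fix numbers $\alpha_k^{ji}\ge0$, where $j\le N_{k+1}$ and $i\le N_k$, such that $\sum_j\alpha_k^{ji}=1$ for every $i$. Each child $j$ now has its own $\cF_k$-measurable probability vector $(\pi_k^{ji})_i$. Independently of the other children, it draws a parent $i$ from this vector, receives the weight $\alpha_k^{ji}w_k^i/\pi_k^{ji}$, which may be zero, and moves according to $M_{k+1}$. The rule is admissible if $\pi_k^{ji}>0$ whenever $\alpha_k^{ji}w_k^i>0$ and $\bZ_k^i\in B_k$.

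The choice $\alpha_k^{ji}=1/N_{k+1}$ corresponds to multinomial selection, the identity matrix to a step without selection, and a block diagonal matrix to selection within separate groups.

\begin{theorem}\label{thm:network}
Set $K_n^{ii'}=h\otimes h$ and, for $k=n-1,\dots,-1$,
\[
u_k^j=\sqrt{M_{k+1}\big((K_{k+1}^{jj})^{\dg}\big)},\qquad
K_k^{ii'}=\sum_{j\ne j'}\alpha_k^{ji}\alpha_k^{j'i'}\,M_{k+1}^{\otimes2}K_{k+1}^{jj'}
+\sum_j\alpha_k^{ji}\alpha_k^{ji'}\,u_k^j\otimes u_k^j .
\]
Every admissible rule is unbiased, and the minimal variance over these rules is $K_{-1}^{11}-p_h^2$. It is attained if and only if, almost surely and for all $k$ and $j$,
\[
(\pi_k^{ji})_i\ \propto\ \big(\alpha_k^{ji}\,w_k^i\,u_k^j(\bZ_k^i)\big)_i
\]
whenever the vector on the right is not zero.
\end{theorem}

\begin{proof}
By backward induction, each $K_k^{ii'}$ is a convex combination of functions $f\otimes f$, with $f$ bounded and zero outside $B_k$. The square roots are therefore well defined. Since $(K_k^{ii})^{\dg}\ge\sum_j(\alpha_k^{ji}u_k^j)^2$, the same induction and \eqref{eq:B} give $\{u_k^j>0\}=B_k$. Hence the proposed rule is admissible. For any admissible rule, $\sum_j\alpha_k^{ji}=1$ implies that $\mu_k(h_k)$ is a martingale, as in Lemma \ref{lem:moments}.

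Put $\mathcal K_k=\sum_{i,i'}w_k^iw_k^{i'}K_k^{ii'}(\bZ_k^i,\bZ_k^{i'})$ and $a^{ji}=\alpha_k^{ji}w_k^iu_k^j(\bZ_k^i)$. Given $\cF_k$, a term of $\mathcal K_{k+1}$ with indices $j\ne j'$ has mean
\[
\sum_{i,i'}\alpha_k^{ji}\alpha_k^{j'i'}w_k^iw_k^{i'}\,M_{k+1}^{\otimes2}K_{k+1}^{jj'}(\bZ_k^i,\bZ_k^{i'}).
\]
The term with indices $(j,j)$ has mean $\sum_{i:\pi_k^{ji}>0}(a^{ji})^2/\pi_k^{ji}=(\sum_ia^{ji})^2+\Delta_k^j$. As in \eqref{eq:square}, $\Delta_k^j\ge0$, with equality exactly when $a^{ji}=\pi_k^{ji}\sum_{i'}a^{ji'}$ for all $i$. Summing, we obtain
\[
\E[\mathcal K_{k+1}\,|\,\cF_k]=\mathcal K_k+\sum_j\Delta_k^j .
\]
This computation is valid from any configuration with nonnegative weights. Applied with the proposed rule, it shows by backward induction from $\mathcal K_n=\hat p_h^2$ that $\mathcal K_k\ge0$ for every such configuration. We may thus take expectations for any admissible rule, and we get $\E[\hat p_h^2]=K_{-1}^{11}+\sum_{k,j}\E[\Delta_k^j]$.
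\end{proof}

\section{Comparison with other non-intrusive methods}\label{sec:compare}

We now ask how much could be gained by leaving the IPS framework altogether.

An \emph{algorithm with budget $m$} makes a sequence of calls to the simulator. A call consists of a step $k\in\{0,\dots,n\}$ and a point $\bz\in\bE_{k-1}$, and its answer is a fresh sample from $M_k(\cdot|\bz)$. Each call is a measurable function of a random seed and of the previous answers. The point $\bz$ need not have been visited before. There are at most $m\ge1$ calls for each step, and the output $\hat q$ is a measurable function of the seed and of all the answers. The algorithm is \emph{forward} if the steps of its successive calls are nondecreasing.

The algorithm may be designed with full knowledge of $h$ and of the kernels. To rule out the constant output $p_h$, we ask that it remain correct when the simulator is slightly changed. We call it \emph{unbiased} if there is $\delta\in(0,1)$ with the following property. Suppose that the simulator uses the kernels
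\begin{equation}\label{eq:perturb}
\big(1+\psi_k(\bz_k)\big)M_k(d\bz_k|\bz_{k-1}),\qquad M_k\psi_k=0,\quad\|\psi_k\|_\infty\le\delta,
\end{equation}
the algorithm being unchanged. Then the mean of $\hat q$ equals the mean of $h(\bZ_n)$ under these kernels. Plain Monte Carlo, the IPS with any unbiased resampling scheme, and weighted ensemble sampling are unbiased forward algorithms with budget $m$ when they use at most $m$ particles.

For such an algorithm we set $\bm=m$ if it is forward, and $\bm=(n+1)m$ otherwise.

\begin{theorem}\label{thm:compare}
Let $h\ge0$ and $0<\theta\le1$, and let $\hat q$ be the output of an unbiased algorithm with budget $m$. If
\begin{equation}\label{eq:Ncond}
N\ge\bm+2n\sqrt{\bm}+\frac{2(n+1)}\theta,
\end{equation}
then the IPS with $N$ particles and potentials $G^{(N)}$ satisfies
\begin{equation}\label{eq:compare}
\E[\hat p_h^2]\le(1+\theta)\,\E[\hat q^2],
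\qquad\text{that is,}\qquad V_N\le(1+\theta)\Var(\hat q)+\theta p_h^2 .
\end{equation}
\end{theorem}

Condition \eqref{eq:Ncond} involves neither the chain nor the rarity of the event. The proof uses a second backward recursion. Define bounded functions $v_k\ge0$ and $\Psi_k:\bE_k\to\R^{n-k+1}$ by $\Psi_n=h$ and, for $k=n-1,\dots,-1$,
\begin{equation}\label{eq:Psi}
v_k^2=M_{k+1}\big(|\Psi_{k+1}|^2\big)-|M_{k+1}\Psi_{k+1}|^2,\qquad
\Psi_k=\Big(M_{k+1}\Psi_{k+1},\ \frac{v_k}{\sqrt{\bm}}\Big).
\end{equation}
The coordinates of $\Psi_k$ are $h_k$ and the functions $P_{k,l}v_l/\sqrt{\bm}$, $k\le l<n$. Theorem \ref{thm:compare} is the combination of the next two propositions.

\subsection{A lower bound for all unbiased algorithms}

The first proposition is an inequality of Bhattacharyya type \cite{Bh46}: we test the estimator against mixed derivatives of the likelihood, of all orders up to $n+1$.

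\begin{proposition}\label{prop:lower}
Every unbiased algorithm with budget $m$ satisfies
\[
\E[\hat q^2]\ge|\Psi_{-1}|^2=p_h^2+\frac1{\bm}\sum_{k=-1}^{n-1}\nu_k(v_k)^2 .
\]
\end{proposition}

\begin{proof}
We may assume that $\E[\hat q^2]<\infty$. By inserting calls whose answers are ignored, we may also assume that each step is called exactly $m$ times, a forward algorithm remaining forward. Fix $\varepsilon>0$ and put, for $0\le k\le n$,
\[
\phi_k(\bz_k)=\frac{\Psi_k(\bz_k)-M_k\Psi_k(\bz_{k-1})}{v_{k-1}(\bz_{k-1})+\varepsilon}\in\R^{n-k+1}.
\]
Then $\phi_k$ is bounded, $M_k\phi_k=0$, and $M_k(|\phi_k|^2)\le1$. Let $X_k^1,\dots,X_k^m$ be the answers to the calls of step $k$, and let $S_k=\sum_j\phi_k(X_k^j)$.

\medskip\noindent\emph{Step 1: a consequence of unbiasedness.}
Take $\psi_k=\langle t_k,\phi_k\rangle$ in \eqref{eq:perturb}, with small vectors $t_k$. The calls are the same functions of the past for both simulators. The likelihood ratio of a run is therefore the product of the ratios of its answers, and unbiasedness reads
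\[
\E\Big[\hat q\prod_{k=0}^n\prod_{j=1}^m\big(1+\langle t_k,\phi_k(X_k^j)\rangle\big)\Big]
=\E\Big[h(\bZ_n)\prod_{k=0}^n\big(1+\langle t_k,\phi_k(\bZ_k)\rangle\big)\Big].
\]
Both sides are polynomials in $(t_0,\dots,t_n)$. We identify the coefficients of the monomials that have degree at most one in each vector $t_k$. By linearity,
\begin{equation}\label{eq:multi}
\E\big[\hat q\,T(S_0,\dots,S_n)\big]=\E\big[h(\bZ_n)\,T\big(\phi_0(\bZ_0),\dots,\phi_n(\bZ_n)\big)\big]
\end{equation}
for every real function $T$ that is affine in each of its $n+1$ vector arguments.

\medskip\noindent\emph{Step 2: choice of $T$.}
For $s\in\R^d$, let $A(s):\R^d\to\R^{d+1}$ be the linear map $x\mapsto(x,\langle s,x\rangle/\sqrt{\bm})$. Choose a unit vector $\lambda\in\R^{n+2}$ with $\langle\lambda,\Psi_{-1}\rangle=|\Psi_{-1}|$, and set
\[
T(s_0,\dots,s_n)=\big\langle\lambda,\ A(s_0)A(s_1)\cdots A(s_n)1\big\rangle .
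\]
The right side of \eqref{eq:multi} equals $\langle\lambda,\mathcal A_0\cdots\mathcal A_nh\rangle$, where $\mathcal A_kf=M_k[A(\phi_k)f]$. Since $\phi_k$ is centred, the Cauchy--Schwarz inequality gives
\[
|\mathcal A_kf|^2=|M_kf|^2+\frac1{\bm}\big(M_k\langle\phi_k,f-M_kf\rangle\big)^2\le M_k(|f|^2).
\]
So the linear operator $\mathcal A_k$ does not increase the supremum norm. The vectors $\mathcal A_k\Psi_k$ and $\Psi_{k-1}$ differ only in their last coordinate, where $v_{k-1}$ is replaced by $v_{k-1}^2/(v_{k-1}+\varepsilon)$. Their distance is thus at most $\varepsilon$. It follows that
\begin{equation}\label{eq:corr}
\E\big[\hat q\,T(S_0,\dots,S_n)\big]\ge|\Psi_{-1}|-(n+1)\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 3: $\E[T(S_0,\dots,S_n)^2]\le1$.}
Consider first any random vectors $Y_k\in\R^{n-k+1}$ such that
\begin{equation}\label{eq:Y}
\E[Y_k\,|\,Y_0,\dots,Y_{k-1}]=0,\qquad \E\big[|Y_k|^2\,\big|\,Y_0,\dots,Y_{k-1}\big]\le\bm .
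\end{equation}
Let $\lambda_{-1}=\lambda$ and $\lambda_k=A(Y_k)^{\top}\lambda_{k-1}$, so that $\lambda_n=T(Y_0,\dots,Y_n)$. If $\lambda_{k-1}=(\lambda',\lambda'')$ with $\lambda''\in\R$, then $\lambda_k=\lambda'+\lambda''Y_k/\sqrt{\bm}$. By \eqref{eq:Y}, $\E|\lambda_k|^2\le\E|\lambda_{k-1}|^2$. Hence $\E[T(Y_0,\dots,Y_n)^2]\le1$.

For a forward algorithm, $S_k$ is a sum of $m$ martingale differences with conditional second moments at most one, all drawn after $S_0,\dots,S_{k-1}$. So $Y_k=S_k$ satisfies \eqref{eq:Y}.

For a general algorithm, let $\zeta_k\in\R^{n-k+1}$ be independent standard Gaussian vectors, and put
\[
J(s,r)=\E\big[T(s_0+\sqrt{r_0}\,\zeta_0,\dots,s_n+\sqrt{r_n}\,\zeta_n)^2\big].
\]
We evaluate $J$ along the run, with $s_k$ the current partial sum of $S_k$ and $r_k$ the number of remaining calls of step $k$. This gives a supermartingale. Indeed, suppose that the next call is of step $k$. When the other arguments are frozen, $T$ has the form $a+\langle b,\cdot\rangle$, and the average of its square over $\zeta_k$ is $(a+\langle b,s_k\rangle)^2+r_k|b|^2$. The call increases the mean of the first term by $M_k(\langle b,\phi_k\rangle^2)\le|b|^2$ and decreases the second by $|b|^2$. Therefore
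\[
\E[T(S_0,\dots,S_n)^2]\le\E[T(\sqrt m\,\zeta_0,\dots,\sqrt m\,\zeta_n)^2]\le1,
\]
because $Y_k=\sqrt m\,\zeta_k$ satisfies \eqref{eq:Y} with $\bm=(n+1)m$.

\medskip
We conclude by applying the Cauchy--Schwarz inequality to \eqref{eq:corr} and letting $\varepsilon\to0$.
\end{proof}

If $h$ depends only on $z_n$, then $\phi_k$ depends only on $(z_{k-1},z_k)$. In that case it is enough to require unbiasedness for the perturbations under which $(Z_k)$ remains a Markov chain.

\subsection{An upper bound for the optimal IPS}

\begin{proposition}\label{prop:upper}
If $h\ge0$, $0<\theta\le1$ and \eqref{eq:Ncond} holds, then $p_h^2+V_N\le(1+\theta)|\Psi_{-1}|^2$.
\end{proposition}

\begin{proof}
We use the functions $v_k$ to build a supersolution of \eqref{eq:u}. Set
\[
d=n+1,\qquad D=N-d,\qquad a=\sqrt{1+\theta},\qquad b=\sqrt{N/D},\qquad c=a/\sqrt D .
\]
Let $t=n/\sqrt{\bm}$ and $s=\sqrt{1+2t}$. By \eqref{eq:Ncond}, $D\ge\bm s^2=\bm+2n\sqrt{\bm}\ge d$, so $b^2\le2$. Since $s\le1+t$, we have $1+n/\sqrt D\le1+t/s\le s$. Consequently
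\begin{equation}\label{eq:const}
\frac{b^2d}\theta+\bm\Big(1+\frac n{\sqrt D}\Big)^2\le\frac{2d}\theta+\bm s^2\le N .
\end{equation}

For $-1\le j\le n$, $x\in\R$ and $y=(y_l)_{j\le l<n}$, a vector with at most $d$ coordinates, define the quadratic form
\[
R_j(x,y)=x^2+\frac1N\sum_{l=j}^{n-1}\Big(ay_l+bx+c\sum_{l'>l}y_{l'}\Big)^2 .
\]
It satisfies two bounds:
\begin{align}
R_j(x,y)&\le a^2\big(x^2+|y|^2/\bm\big),\label{eq:R2}\\
R_j(x,y)&\le\Big(b|x|+c\sum_l|y_l|\Big)^2.\label{eq:R1}
\end{align}
For \eqref{eq:R2}, note that the map $y\mapsto(\sum_{l'>l}y_{l'})_l$ has Frobenius norm at most $\sqrt{n(n+1)/2}\le n$. The sum in $R_j$ is thus at most $(b\sqrt d\,|x|+(a+cn)|y|)^2$. By the Cauchy--Schwarz inequality and \eqref{eq:const}, this is at most $N(\theta x^2+a^2|y|^2/\bm)$, which proves \eqref{eq:R2}. Since $\sqrt{R_j}$ is a seminorm, it suffices to check \eqref{eq:R1} on the basis vectors. There we have $R_j(1,0)\le1+db^2/N=b^2$ and $R_j(0,e_l)\le(a^2+dc^2)/N=c^2$.

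We now prove by backward induction that
\begin{equation}\label{eq:super}
u_l\le av_l+bh_l+c\sum_{l'=l+1}^{n-1}P_{l,l'}v_{l'},\qquad -1\le l<n .
\end{equation}
Suppose that \eqref{eq:super} holds for all $l\ge j$, which is an empty assumption for $j=n$. Let $\mathbf y_j=(P_{j,l}v_l)_{j\le l<n}$. We apply $P_{j,l}$ to \eqref{eq:super} and bound the powers of $\rho$ in \eqref{eq:K} by one. This gives
\begin{equation}\label{eq:KR}
K_j^{\dg}\le R_j(h_j,\mathbf y_j).
\end{equation}
If $j\ge0$, let $k=j-1$ and integrate \eqref{eq:KR} with respect to $M_j$. The mean of a quadratic form is its value at the mean plus its mean at the centred variable, so
\[
u_k^2\le R_j(h_k,M_j\mathbf y_j)+M_j\big[R_j(h_j-h_k,\ \mathbf y_j-M_j\mathbf y_j)\big].
\]
As $h_k\ge0$, inequality \eqref{eq:R1} bounds the first term by $(bh_k+c\sum_{l>k}P_{k,l}v_l)^2$. By \eqref{eq:R2} and \eqref{eq:Psi}, the second term is at most $a^2v_k^2$. Taking square roots gives \eqref{eq:super} for $l=k$ and completes the induction.

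Finally, \eqref{eq:Kminus}, \eqref{eq:KR} for $j=-1$, and \eqref{eq:R2} give
\[
p_h^2+V_N=K_{-1}\le a^2\big(p_h^2+|\mathbf y_{-1}|^2/\bm\big)=(1+\theta)|\Psi_{-1}|^2.\qedhere
\]
\end{proof}

\section{Illustrations}\label{sec:ex}

The first example shows that the dependence of the potentials on $N$ cannot be neglected. The second shows that the number of particles in Theorem \ref{thm:compare} has the right order for forward algorithms.

\subsection{First example}\label{sec:ex1}

Let $n=2r+2$ and $0<\varepsilon<1$. The chain has four states: waiting ($\mathsf W$), trial ($\mathsf T$), success ($\mathsf S$) and failure ($\mathsf F$). It starts from $\mathsf W$ or $\mathsf S$ with equal probabilities. From $\mathsf W$ it moves to $\mathsf W$ or $\mathsf T$ with equal probabilities, except that from time $n-2$ on it always moves to $\mathsf T$. From $\mathsf T$ it moves to $\mathsf S$ with probability $\varepsilon^2$, and to $\mathsf F$ otherwise. The states $\mathsf S$ and $\mathsf F$ are absorbing. Let $h$ be the indicator of $\{z_n=\mathsf S\}$, so that $p_h=(1+\varepsilon^2)/2$.

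\begin{proposition}\label{prop:fail}
For every $N\ge2$, we have $\sigma_*^2\le n+1$ and $V_N\le\min\{1,(n+1)/N\}$, whereas the potentials $G^*$ give
\[
\Var(\hat p_h)\ge\frac{\varepsilon^4}{4\,(16N\varepsilon)^r}-1 .
\]
\end{proposition}

\begin{proof}
The upper bounds follow from \eqref{eq:source} and \eqref{eq:VN}, since $g_k\le1$ and $u_k\le1$.

For $0\le k\le n-2$ we have $h_k(\mathsf W)=h_k(\mathsf T)=\varepsilon^2$, $\sqrt{g_k}(\mathsf W)=\varepsilon^2$ and $\sqrt{g_k}(\mathsf T)=\varepsilon$. Lemma \ref{lem:ratio} applies to $U_k=\sqrt{g_k}$. Let $\mu_k(\mathsf W)$ and $\mu_k(\mathsf T)$ be the total weights in the two states. A particle in state $\mathsf W$ then satisfies
\[
\frac{w_k^i}{\pi_k^i}=\frac{\mu_k(\sqrt{g_k})}{\varepsilon^2}\ge\frac{\mu_k(\mathsf T)}\varepsilon .
\]
For $0\le k\le n-4$, the first and the second term of \eqref{eq:second} give respectively
\[
\E[\mu_{k+1}(\mathsf W)\mu_{k+1}(\mathsf T)]\ge\frac\rho4\,\E[\mu_k(\mathsf W)^2],\qquad
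\E[\mu_{k+2}(\mathsf W)^2]\ge\frac1{2N\varepsilon}\,\E[\mu_{k+1}(\mathsf W)\mu_{k+1}(\mathsf T)].
\]
Since $\rho\ge1/2$ and $\E[\mu_0(\mathsf W)^2]\ge1/4$, we obtain $\E[\mu_{n-2}(\mathsf W)^2]\ge\frac14(16N\varepsilon)^{-r}$. Finally $\E[\hat p_h|\cF_{n-2}]=\mu_{n-2}(h_{n-2})\ge\varepsilon^2\mu_{n-2}(\mathsf W)$, and Jensen's inequality concludes the proof.
\end{proof}

For $n=12$ and any fixed $N$, the variance under $G^*$ therefore tends to infinity as $\varepsilon\to0$. Meanwhile the prediction $\sigma_*^2/N$ of the central limit theorem and the true minimum $V_N$ both stay below $13/N$. In particular, no condition on $N,n,m,\theta$ alone could make Theorem \ref{thm:compare} true for $G^*$. For fixed $\varepsilon<1/(16N)$, the variance under $G^*$ grows exponentially with $n$, whereas $V_N\le1$.

The reason is that $G^*$ gives the waiting particles very little chance against those on trial. The few that survive carry large weights, and this effect is repeated every two steps. The asymptotic variance does not record the repetition.

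\subsection{Second example}\label{sec:ex2}

Let $n=2r$, $m\ge r$ and $0<p<1$. At time $0$ a date $\tau$ is drawn uniformly in $\{r+1,\dots,2r\}$. At time $\tau$ a Bernoulli variable with parameter $p$ is drawn and appended to the state. At all other times the state does not change. Let $h$ be the value of the Bernoulli variable, so that $p_h=p$.

By \eqref{eq:Krec}, a deterministic transition from $\bz_k$ to $\bz_{k+1}$ gives $u_k^2(\bz_k)=K_k^{\dg}(\bz_k)=K_{k+1}^{\dg}(\bz_{k+1})$. It follows that $u_k$ equals the Bernoulli variable for $k\ge\tau$, that $u_{\tau-1}^2=p$, and that
\[
u_k^2=\rho p^2+\frac pN=p^2+\frac{p(1-p)}N\qquad\text{for }k<\tau-1 .
\]
All the terms of \eqref{eq:VN} are thus nonnegative. Keeping the first $r+1$, we get
\[
V_N\ge\frac{p(1-p)}N\,(1-\rho^{r+1})\ge p(1-p)\,\frac r{N(N+r)} .
\]

Now consider the following forward algorithm. It draws $m$ dates and records their frequencies $f_t$. For each $t\in\{r+1,\dots,2r\}$, it calls step $t$ a total of $m$ times from the trajectory with $\tau=t$, and records the frequency $\hat p_t$ of successes. It returns $\hat q=\sum_tf_t\hat p_t$. A perturbation \eqref{eq:perturb} can only change the law of $\tau$ and the success probabilities, so this algorithm is unbiased. Its variance is
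\[
\Var(\hat q)=\frac{p(1-p)}m\sum_t\E[f_t^2]=\frac{p(1-p)}m\Big(\frac1r+\frac{1-1/r}m\Big)\le\frac{2p(1-p)}{mr}.
\]

Suppose that \eqref{eq:compare} holds with $\theta=1$ for every $p$. Letting $p\to0$ gives $N(N+r)\ge mr^2/4$, that is,
\[
N\ge\frac n4\big(\sqrt{m+1}-1\big).
\]
If instead the Bernoulli variable is drawn at time $0$ and nothing happens afterwards, then $V_N=p(1-p)/N$, and the comparison with plain Monte Carlo forces $N\ge m/2$. Hence, for even $n$ and $m\ge n/2$, the number of particles needed to match every forward algorithm within a factor two, on every model, is of exact order $m+n\sqrt m$. Odd horizons are covered by appending a deterministic step, which does not change $V_N$.

\section{Discussion and conclusion}\label{sec:disc}

We have determined the potential functions that minimize the variance of the IPS estimator for a given number of particles. They keep the structure found in \cite{CDGG}: they are multiplicative increments of a time-dependent function, and they depend only on $(k,z_{k-1},z_k)$ when $h$ depends only on $z_n$. What changes is the function itself. In addition to the conditional mean of $h$, it accounts through the terms $P_{k+1,l}u_l$ for the variance that a particle will generate at all later steps. Theorem \ref{thm:main} also shows that nothing is gained by letting the selection probabilities depend on the rest of the population in any other way.

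Like $G^*$, the optimal potentials involve conditional expectations that are usually unknown. The recursion \eqref{eq:u} needs $O(n^2)$ applications of a one-step kernel, so it can be solved on a coarse or low-fidelity model, as proposed for related quantities in \cite{Ar18,CDGG}. Identity \eqref{eq:excess} gives the exact cost of such an approximation, and Corollary \ref{cor:robust} bounds it.

The exact solution concerns multinomial selection and prescribed interaction matrices. For stratified or systematic resampling we do not identify the optimal potentials, but Theorem \ref{thm:compare} limits what these schemes can gain. When $m$ is large compared with $n^2$ and $n/\theta$, a small relative increase in the number of particles brings the second moment of the optimal IPS within a factor $1+\theta$ of that of any unbiased forward algorithm. The theorem does not cover biased algorithms, nor algorithms whose unbiasedness relies on the same kernel being used at different steps. We do not know whether the factor $n+1$ in the definition of $\bm$ is necessary for algorithms that are not forward.

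\end{document}
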